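\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{About shared contrastive encoders and their Bayes optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contrastive learning with a single shared encoder and $K$ latent classes that may overlap arbitrarily. The ideal similarity score is then out of reach of the encoder in general, whatever its dimension. We show that the InfoNCE loss with infinitely many negatives and a scalar bias nevertheless behaves like a spectral method. At every critical point, the $j$-th principal variance of the representation is at most $\lambda_j/(1-\lambda_j^2)$, where the $\lambda_j$ are the eigenvalues of the positive-pair operator. Every local minimum in dimension $d$ supports a classifier within $2\sqrt{\lambda_d}$ of the Bayes risk. For $d\ge K-1$, every local minimum is global and is a minimal sufficient statistic for the class. We deduce an end-to-end guarantee: regularized gradient descent on a wide deep ReLU encoder with $K$ outputs, run on a finite unlabeled sample, yields a representation that is Bayes optimal up to any prescribed accuracy. Finally, weight sharing and the limit of many negatives are both needed for sufficiency. Without either one, and in any dimension, all global minimizers can be at chance level on a perfectly separable task.
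\end{abstract}

\section{Introduction}

This work asks what a \emph{shared} encoder learns from the contrastive loss of \citet{oord}, and whether gradient descent finds it. In contrastive pretraining, one network $f$ embeds an anchor, a similar sample and $N$ unrelated samples. It is trained so that the inner product $f(x)^Tf(x')$ singles out the similar one \citep{simclr,moco}, and is then reused for classification.

In the latent class model of \citet{saunshi}, \citet{merad} bounded the supervised loss by the contrastive loss with many negatives. They also showed that gradient descent minimizes the training loss of a single overparametrized encoder, provided that the samples are separated and the output norms stay between two constants. They left open the statement that would join the two results: that gradient descent on the contrastive loss produces a good classifier.

One obstacle is that the target of training is unknown when the classes overlap. The best similarity score is the pointwise mutual information of a positive pair. It is in general indefinite and of unbounded rank, even with three classes, whereas $f(x)^Tf(x')$ is positive semidefinite and of rank at most the output dimension $d$. The problem is thus misspecified as well as non-convex, and it is not clear that its solutions retain the class information.

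We show that the constraint of a shared encoder is in fact helpful. Our contributions are threefold. In Section~\ref{sec:pop}, we describe all the local minima of the population loss in the limit of many negatives. Their covariance and their downstream risk are controlled by the spectrum of the positive pairs. As soon as $d\ge K-1$, they are global minima and carry exactly the information in the class posterior. No separation, balance or identifiability of the classes is assumed. In Section~\ref{sec:gd}, we answer the question of \citet{merad} for a regularized form of their algorithm, without their two assumptions and with $d=K$ outputs. This result is asymptotic: we give no rates. In Section~\ref{sec:ex}, we show that sufficiency fails in every dimension if one uses two encoders or a fixed number of negatives.

\section{Related work}

The inequalities of \citet{saunshi} and \citet{merad} were refined by \citet{nozawa}, \citet{ash} and \citet{bao}. They compare values of losses, and do not reach the Bayes risk when the classes overlap. For classes with disjoint supports and norm-constrained encoders, \citet{awasthi} and \citet{nguyen} show that global minimizers collapse each class to a point, and the latter obtain the rank bound $K-1$. \citet{bansal} study linear encoders on Gaussian mixtures. Section~\ref{sec:pop} covers arbitrary overlap, arbitrary bounded encoders and local minima.

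\citet{tosh}, \citet{oko}, \citet{lin} and \citet{li} derive downstream guarantees from the excess loss over the best \emph{unconstrained} score. For a shared inner product this excess does not vanish in general. We measure the excess over the best shared encoder, and show that gradient descent makes it small. \citet{haochen} obtain a spectral theory by replacing InfoNCE with a quadratic loss, whose minimizers are eigenfunctions. Minimizers of InfoNCE are not eigenfunctions, but Theorem~\ref{thm:spec} shows that they obey spectral bounds. It also gives a nonlinear form of the dimensional collapse analyzed for linear networks by \citet{jing}.

On the algorithmic side, \citet{wen} and \citet{merad} build on \citet{allen} to control training with two encoders and with one, respectively, and \citet{anil} study when wide contrastive networks have a constant tangent kernel. These works do not identify the population risk of the trained encoder.

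Several of our tools are borrowed. The link between InfoNCE and entropic optimal transport appears in \citet{shi}, and the symmetric entropic coupling is studied by \citet{feydy}. Its factorization through a midpoint is the Markov property of Schr\"odinger bridges. \citet{zou} use such a factorization to prove a Gaussian extremal inequality related to Lemma~\ref{lem:cov}. That a rank-deficient second-order critical point of a factorized convex problem is optimal is the argument of \citet{burer} and \citet{journee}. Our contribution is the control of the rank and of the spectrum that makes this argument apply, and its consequences.

\section{A shared encoder recovers the class posterior}
\label{sec:pop}

There are $K\ge2$ latent classes, with probabilities $\rho_c>0$ and distributions $\cD_c$ on a measurable space $\cX$. Negatives are drawn from $\cD=\sum_c\rho_c\cD_c$ and positive pairs from $P=\sum_c\rho_c\,\cD_c\otimes\cD_c$. The posterior is $\eta_c=\rho_c\,d\cD_c/d\cD$, and the Bayes risk is $R^*=1-\E\max_c\eta_c(x)$. We write $|\cdot|$ for the Euclidean norm and $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\cD)$.

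We identify a symmetric law on pairs with its Markov operator. Thus $Pu(x)=\E[u(x^+)\mid x]$ and
\begin{equation}\label{eq:P}
\ip{u}{Pu}=\sum_c\frac{\ip{u}{\eta_c}^2}{\rho_c}.
\end{equation}
Let $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $P$ on centered functions, completed by zeros. The number of nonzero ones is denoted $p$, and $p\le K-1$.

\paragraph{Contrastive loss.}
For a bounded score $s:\cX^2\to\R$, a positive pair $(x,x_0)$ and independent negatives $x_1,\dots,x_N$, let
\begin{align*}
\cL_N(s)&=\E\Big[\log\frac1{N+1}\sum_{j=0}^Ne^{s(x,x_j)}-s(x,x_0)\Big],\\
\cL(s)=\cL_\infty(s)&=\E_{x\sim\cD}\log\E_{x'\sim\cD}\,e^{s(x,x')}-\E_P\,s.
\end{align*}
The first is the usual loss minus $\log(N+1)$, and the second is its limit. Neither changes when a function of $x$ alone is added to $s$.

\paragraph{Encoder and bias.}
Encoders $f:\cX\to\R^d$ and biases $b:\cX\to\R$ are always measurable and bounded, with no prescribed bound or normalization. We write $\cL(f,b)$ for the loss of
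\[
s_{f,b}(x,x')=f(x)^Tf(x')+b(x'),
\]
and $\cL^*$ for its infimum over all $f$, $b$ and all dimensions. The bias is already implicit in the usual loss. Indeed, the encoder $F=(f,M+b/M)$ satisfies
\begin{equation}\label{eq:offset}
F(x)^TF(x')=s_{f,b}(x,x')+\frac{b(x)b(x')}{M^2}+\big(M^2+b(x)\big),
\end{equation}
so $\cL(F,0)\to\cL(f,b)$ as $M\to\infty$.

We call $(f,b)$ \emph{critical} if the derivative of $\cL$ vanishes in every bounded direction, and \emph{stable} if in addition the second derivative is non-negative in every such direction. Local minima are stable. Minimizers exist, for instance, when $\cX$ is finite and $P$ has full support. They need not exist in general, and we also treat approximate minimizers.

\subsection{The spectrum of critical points}

The pair $(f,b)$ defines a model $Q_{f,b}$ of the positive pairs: draw $x\sim\cD$, then draw $x'$ with density proportional to $e^{s_{f,b}(x,x')}$ with respect to $\cD$. The next lemma is standard in entropic transport. It says that the best bias makes this model symmetric.

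\begin{lemma}\label{lem:sink}
For every encoder $f$ there is a bias $b_f$ such that both marginals of $Q_f:=Q_{f,b_f}$ equal $\cD$. For every bias $b$,
\begin{equation}\label{eq:kl}
\cL(f,b)=\cL(f,b_f)+\KL(Q_f\,\|\,Q_{f,b}).
\end{equation}
Let $\varphi(z)=\log\E\,e^{z^Tf(x')+b_f(x')}$. Then $b_f+\varphi(f)$ is almost surely constant, and $Q_f$ has density
\[
q_f(x,x')=a(x)\,a(x')\,e^{f(x)^Tf(x')},\qquad a\propto e^{-\varphi(f)},
\]
with respect to $\cD\otimes\cD$.
\end{lemma}

Since the same encoder appears on both sides, $Q_f$ must correlate the two samples in every direction along which $f$ varies.

\begin{lemma}\label{lem:cov}
We have $\ip{u}{Q_fu}\ge(\E u)^2$ for all $u\in L^2(\cD)$. Moreover, let $e$ be a unit vector, $g=e^T(f-\E f)$, $V=\ip gg$ and $C=\ip{g}{Q_fg}$. Then
\begin{equation}\label{eq:cov}
V^2-C^2\le C.
\end{equation}
\end{lemma}

At a critical point, this correlation has to match that of the true pairs. The encoder therefore cannot vary in more directions than the data are correlated in.

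\begin{theorem}\label{thm:spec}
Let $(f,b)$ be a critical point in dimension $d$.
\begin{enumerate}
\item[(1)] The eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$ of the covariance matrix of $f(x)$ satisfy
\[
(1-\lambda_j^2)\,\sigma_j^2\le\lambda_j,\qquad j=1,\dots,d.
\]
In particular, $f$ takes almost all its values in an affine space of dimension at most $p$.
\item[(2)] If $(f,b)$ is stable, there is a function $v\ge0$ with $\E v\le\lambda_d$ such that
\begin{equation}\label{eq:dom}
\ip{u}{Pu}\le\ip{u}{Q_fu}+2\,\E[vu^2]\qquad\text{for all bounded }u.
\end{equation}
Consequently $\cL(f,b)\le\cL(f^\circ,b^\circ)+2\lambda_d\sup|f^\circ|^2$ for every $(f^\circ,b^\circ)$, of any dimension.
\end{enumerate}
\end{theorem}

All proofs are given in the appendix. That of Theorem~\ref{thm:spec} does not use the finiteness of $K$. With $\lambda_j$ defined by the min-max principle, it applies to any mixture $P$, and hence to pairs of independent augmentations of a random input. The bound in (1) is the Gaussian value. For a standard Gaussian pair with correlation $\lambda$, the ideal score is realized by a quadratic bias and the unbounded encoder $f(x)=x\sqrt{\lambda/(1-\lambda^2)}$.

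\subsection{Exact optimality in dimension $K-1$}

\begin{theorem}\label{thm:exact}
For every latent class model, the following holds.
\begin{enumerate}
\item[(1)] The infimum of $\cL(f,b)$ in dimension $p$, and that of $\cL(f,0)$ in dimension $p+1\le K$, both equal $\cL^*$.
\item[(2)] If $d\ge p$, in particular if $d\ge K-1$, then every stable point satisfies $\cL(f,b)=\cL^*$ and $Q_f\succeq P$. Its encoder is unique up to a Euclidean isometry.
\item[(3)] This encoder is a minimal sufficient statistic: almost surely, $\eta(x)$ is a function of $f(x)$, and $f(x)$ is a function of $\eta(x)$.
\end{enumerate}
\end{theorem}

The encoder thus keeps all the information about the class and nothing else, even though $Q_f\ne P$ in general. The threshold $K-1$ cannot be lowered. The proof shows that every critical encoder is a function of $\sum_c\eta_c(x)\mu_c\in\R^d$, where $\mu_c=\E_{\cD_c}f$. If $\eta(x)$ has a density on the simplex and $d<K-1$, this linear image does not determine $\eta(x)$.

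\subsection{Guarantees on the classification risk}

We now make sufficiency quantitative, with three standard classifiers. Let $\Psi$ be the feature map of the Gaussian kernel $e^{-|z-z'|^2/2}$. A \emph{kernel probe} predicts $\arg\max_c(W\Psi(f(x)))_c$ for a linear map $W$. This prediction is unchanged if $\Psi(f(x))$ is replaced by
\[
\Phi(x)=a(x)\,e^{|f(x)|^2/2}\,\Psi(f(x)),
\]
which is a feature map for $q_f$. The \emph{soft nearest neighbor} rule draws a labeled sample $x'$ from $Q_f(\cdot\mid x)$ and returns its label. The \emph{mean classifier} has the cross-entropy loss
\[
L^\mu_{\rm sup}(f)=-\E_{c\sim\rho,\,x\sim\cD_c}\log\frac{\rho_c\,e^{f(x)^T\mu_c}}{\sum_{c'}\rho_{c'}e^{f(x)^T\mu_{c'}}},
\]
which for uniform $\rho$ is the loss studied by \citet{merad}.

\begin{theorem}\label{thm:down}
Let $(f,b)$ be arbitrary, and set $\eps=\cL(f,b)-\cL^*$ and $\gamma=\sqrt{2\eps}$. If $(f,b)$ is stable in dimension $d$, one may instead take $\gamma=2\lambda_d$.
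\begin{enumerate}
\item[(1)] There is a linear map $W$ of Hilbert--Schmidt norm at most $1$ such that
\[
\E\,|\eta(x)-W\Phi(x)|\le\sqrt\gamma .
\]
The corresponding kernel probe has risk at most $R^*+\sqrt{2\gamma}$.
\item[(2)] The soft nearest neighbor rule has risk at most $4R^*+\gamma$.
\item[(3)] If $b=0$, then $L^\mu_{\rm sup}(f)\le\eps+3R^*\log(eK/R^*)$, the last term being $0$ when $R^*=0$.
\end{enumerate}
\end{theorem}

The excess risk in (1) is at most $(8\eps)^{1/4}$, and at most $2\sqrt{\lambda_d}$ at a local minimum. These bounds involve neither $K$, nor $\min_c\rho_c$, nor the norm of $f$. Statement (2) is in the spirit of \citet{cover}. Statement (3) rests on the known use of Jensen's inequality \citep{saunshi,bao}, and is included for the next section.

\section{Gradient descent reaches a Bayes optimal representation}
\label{sec:gd}

In this section $\cX$ is the unit sphere of $\R^{d_x}$ and the distributions $\cD_c$ are arbitrary. We train with the usual loss, which has finitely many negatives and no explicit bias.

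\paragraph{Network.}
We use the network of \citet{allen} and \citet{merad}. With $\phi$ the ReLU and $L\ge1$, it computes $h_0=\phi(Ax)$, then $h_l=\phi(W_lh_{l-1})$ for $l\le L$, and outputs $Bh_L\in\R^d$. The width is $m$. The entries of $A$ and of the reference weights $W^0_l$ are independent $\mathcal N(0,2/m)$, and those of $B$ are independent $\mathcal N(0,1/d)$. Only $W=(W_1,\dots,W_L)$ is trained, and we write $W=W^0+\sqrt{2d/(mL)}\;U$.

Let $y(x;U)$ be the output at $W$ minus the output at $W^0$, as in \citet{chizat}. Following \eqref{eq:offset}, we give the last coordinate a fixed gain and offset. The encoder is
\[
F=\big(y_1,\dots,y_{d-1},\,M+\Gamma y_d/M\big),\qquad \Gamma,M>0.
\]

\paragraph{Training.}
We draw $n$ independent tuples $(x,x_0,\dots,x_N)$ once and for all. Let $S$ be the list of their $n(N+2)$ points, which may contain repetitions, and let $\widehat\cL_N(F)$ be the empirical loss of the score $F(x)^TF(x')$. We run $T$ steps of gradient descent with step size $\nu$ on
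\[
\widehat\cL_N(F)+\omega\|U\|_{\rm F}^2 .
\]
The starting point is $U_0=\sum_{x\in S}\sum_j\xi_{x,j}\nabla_Uy_j(x;0)$, where the $\xi_{x,j}$ are independent and uniform on $[-1/|S|,1/|S|]$. At test time only, each $y_j$ is truncated at $\pm\sqrt{(2+\log K)/\omega}$. This truncation is inactive in the limit, and only spares us estimates that are uniform in $x$.

\begin{theorem}\label{thm:gd}
Fix a latent class model on the sphere, $L\ge1$, $d\ge K$ and $\eps\in(0,1)$. There exist $\omega,\Gamma,M$ and $N_0$ such that the following holds for every $N\ge N_0$. Take successively $n$ large enough, $\nu$ small enough, $T$ large enough and $m$ large enough. Then, with probability at least $1-\eps$, the trained encoder satisfies
\[
\cL(F,0)\le\cL^*+\eps .
\]
On this event, a kernel probe on $F$ has risk at most $R^*+(8\eps)^{1/4}$, and
\[
L^\mu_{\rm sup}(F)\le\eps+3R^*\log(eK/R^*).
\]
\end{theorem}

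The output dimension does not grow with the accuracy or with the sample size. For disjoint classes, the supervised loss of the linear mean classifier is at most $\eps$.

As $m\to\infty$, training becomes gradient descent on
\[
J(y)=\widehat\cL_N(F)+\omega\sum_j\|y_j\|_\cH^2,\qquad y\in\cH_S^d .
\]
Here $\cH$ is the reproducing kernel Hilbert space of the neural tangent kernel $\Theta$, and $\cH_S$ is the span of the functions $\Theta(x,\cdot)$ for $x\in S$. Unlike in supervised learning, this limit problem is not convex. The main step is to show that it inherits the landscape of Theorem~\ref{thm:exact} exactly, although the empirical law of the pairs has high rank.

\begin{proposition}\label{prop:land}
In the setting of Theorem~\ref{thm:gd}, there exist $\omega,\Gamma,M,N_0$ such that, for $N\ge N_0$, the following holds with probability tending to $1$ as $n\to\infty$. Every critical point of $J$ with positive semidefinite Hessian is a global minimizer of $J$, and satisfies $\omega\sum_j\|y_j\|^2_\cH\le1+\log K$ and $\cL(F,0)\le\cL^*+\eps$.
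\end{proposition}

\section{Counterexamples}
\label{sec:ex}

In this section, we show that the hypotheses behind Theorem~\ref{thm:exact} are needed.

\paragraph{Two encoders, or few negatives.}
A second encoder makes the model more expressive, and the best unconstrained score is the same for all $N$. One could therefore expect both changes to be harmless. They are not.

\begin{theorem}\label{thm:neg}
Fix $d\ge1$ and one of the following two settings:
\begin{enumerate}
\item[(a)] a shared encoder, with scores $f(x)^Tf(x')+b(x')$, and a number $N<\infty$ of negatives;
\item[(b)] two encoders, with scores $f(x)^Tg(x')+b(x')$, and a number $N\le\infty$ of negatives.
\end{enumerate}
There is a model with five classes on a finite set, two of which have disjoint supports, with the following property. The loss $\cL_N$ has global minimizers in dimension $d$, and for each of them the representation ($f$, or $(f,g)$) has the same law under these two classes.

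In the same model, with a shared encoder, $N=\infty$ and any dimension at least $3$, minimizers exist and every stable point distinguishes the two classes without error.
\end{theorem}

The model has an angle $\theta$ and a sign $y$, and its positive pairs have density
\begin{equation}\label{eq:model}
r_\tau=1+\tfrac14\cos(\theta-\theta')+\tau yy'
\end{equation}
with $\tau$ small. The sign tells two rare classes apart. With a shared encoder and $N=\infty$, the angle occupies two dimensions. In settings (a) and (b), the loss rewards further functions of the angle without end, and these crowd out the sign. This is an exact instance of the feature suppression observed by \citet{chenluo}. It points to a role of the negatives that differs from covering the classes: they remove the incentive to encode a strong feature several times.

\paragraph{Output norms.}
The offset in Section~\ref{sec:gd} grows with the accuracy. This is unavoidable: an upper bound on the outputs, of the kind assumed by \citet{merad}, cannot hold uniformly in $\eps$.

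\begin{proposition}\label{prop:norm}
Let $\cX$ be finite and $K=2$, and suppose that $\eta(x)$ takes at least three values with positive probability. If $\cL(F_k,0)\to\cL^*$, then $\max_x|F_k(x)|\to\infty$.
\end{proposition}

\section{Conclusion}

With a shared encoder and infinitely many negatives, the model that InfoNCE fits to the positive pairs is positive semidefinite at every critical point. This one fact bounds the dimension of the representation, removes spurious local minima, makes the optimum a minimal sufficient statistic, and lets gradient descent approach it. Three questions remain. Theorem~\ref{thm:gd} has no rates and concerns the kernel regime. The Bayes risk is reached by a kernel probe, while the linear classifier is only guaranteed a loss of order $R^*\log(eK/R^*)$. Finally, normalizing the outputs adds Lagrange multipliers to the critical point equations, and our proofs do not cover that case.

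\appendix

\section{Proofs for Section~\ref{sec:pop}}

A prime denotes evaluation at $x'$, so that $uu'$ is the function $u(x)u(x')$. For $s=s_{f,b}$, $Q=Q_{f,b}$ and any bounded $\delta:\cX^2\to\R$, the definition of $\cL$ and Jensen's inequality give
\begin{equation}\label{eq:exp}
\cL(s+\delta)-\cL(s)=\E_x\log\E_Q[e^\delta\mid x]-\E_P\delta\ \ge\ \E_Q\delta-\E_P\delta .
\end{equation}
The gap in this inequality is $\frac12\E\Var_Q(\delta\mid x)+O(\|\delta\|_\infty^3)$. It is at most $\frac12\|\delta\|_\infty^2$ by Hoeffding's lemma, and it vanishes only if $\delta$ is almost surely a function of $x$.

\begin{proof}[Proof of Lemma~\ref{lem:sink}]
For a bounded measurable function $k$ on a product of two probability spaces, there are bounded $\alpha,\beta$ such that the density $e^{\alpha(x)+\beta(x')+k(x,x')}$ has both marginal densities equal to $1$ \citep{carlier}. We apply this to $k=f^Tf'$ and take $b_f=\beta$.

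Write $Z_b(x)=\E_{x'}e^{s_{f,b}(x,x')}$. Since both marginals of $Q_f$ and of $P$ are $\cD$,
\[
\KL(Q_f\|Q_{f,b})=\E[b_f-b]+\E[\log Z_b-\log Z_{b_f}]=\cL(f,b)-\cL(f,b_f).
\]
This is \eqref{eq:kl}, and it shows that $Q_f$ does not depend on the choice of $b_f$. With $\psi=b_f+\varphi(f)$, we have $q_f(x,x')/q_f(x',x)=e^{\psi(x')-\psi(x)}$. The divergence between $Q_f$ and its transpose is therefore $\E\psi-\E\psi=0$. Hence $\psi$ is constant, which gives the form of $q_f$.
\end{proof}

As $Q_f$ and $P$ have the same marginals, \eqref{eq:exp} yields, for every $(f^\circ,b^\circ)$,
\begin{equation}\label{eq:cvx}
\cL(f^\circ,b^\circ)-\cL(f,b_f)\ge\sum_j\ip{f_j^\circ}{(Q_f-P)f_j^\circ}-\sum_j\ip{f_j}{(Q_f-P)f_j}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Draw $(x,x')\sim Q_f$ and set $w=(f+f'+\xi)/2$, where $\xi$ is an independent standard Gaussian vector. Given $(x,x')$, the density of $w$ is a constant times
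\[
\exp\Big(-2|w|^2+2w^Tf+2w^Tf'-\tfrac12|f|^2-\tfrac12|f'|^2-f^Tf'\Big).
\]
The last term cancels the factor $e^{f^Tf'}$ of $q_f$. So $x$ and $x'$ are independent and identically distributed given $w$, and
\[
\ip{u}{Q_fu}=\E\big[\E[u(x)\mid w]^2\big]\ge(\E u)^2 .
\]
Now let $h=\E[g(x)\mid w]$ and $\bar w=e^T(w-\E f)=(g+g'+e^T\xi)/2$. Then
\[
\E h^2=C,\qquad \E[h\bar w]=\E[g\bar w]=\frac{V+C}2,\qquad \E\bar w^2=\frac{V+C}2+\frac14 .
\]
The Cauchy--Schwarz inequality gives $(V+C)^2\le2C(V+C)+C$, which is \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
By \eqref{eq:exp}, criticality in $b$ says that the second marginal of $Q_{f,b}$ is $\cD$. We may thus take $b_f=b$, and we write $Q=Q_f$. Since $Q$ and $P$ are symmetric, criticality in $f$ reads
\begin{equation}\label{eq:crit}
Qf_j=Pf_j,\qquad j=1,\dots,d.
\end{equation}

(1) We may assume $\sigma_j>0$. As $e$ ranges over the span of the first $j$ principal directions, $g=e^T(f-\E f)$ ranges over a $j$-dimensional space of centered functions. By the min-max principle, there is a unit vector $e$ in this span with $\ip{g}{Pg}\le\lambda_jV$, and we have $V\ge\sigma_j^2$. By \eqref{eq:crit}, $C=\ip{g}{Pg}$, so $t=C/V$ lies in $[0,\lambda_j]$. Dividing \eqref{eq:cov} by $V$ gives
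\begin{equation}\label{eq:t}
\sigma_j^2(1-\lambda_j^2)\le V(1-t^2)\le t\le\lambda_j .
\end{equation}

(2) If $\sigma_d=0$, choose a unit vector $e$ such that $e^Tf$ is constant. Otherwise choose $e$ as above, with $j=d$. Set $v(x)=\Var_Q(e^Tf(x')\mid x)$. In the first case $v=0$. In the second, by Cauchy--Schwarz and \eqref{eq:t},
\[
\E v=V-\ip{Qg}{Qg}\le V-C^2/V=V(1-t^2)\le\lambda_d .
\]
Let $h=e^Tf$, let $u$ be bounded, and consider $(f+\alpha ue,\ b-\alpha u\,Qh)$ for small $\alpha$. Up to a function of $x$, the score changes by $\alpha\delta_1+\alpha^2uu'$, where
\[
\delta_1=u'\big(h-(Qh)'\big)+u\big(h'-Qh\big).
\]
By the symmetry of $Q$, each of these two terms has second moment $\E[vu^2]$ under $Q$. Stability means that the coefficient of $\alpha^2$ in the loss is non-negative, so
\[
0\le\ip{u}{(Q-P)u}+\tfrac12\E\Var_Q(\delta_1\mid x)\le\ip{u}{(Q-P)u}+2\,\E[vu^2].
\]
This is \eqref{eq:dom}. In \eqref{eq:cvx}, the second sum vanishes by \eqref{eq:crit}, and the first is at least $-2\,\E[v|f^\circ|^2]$. The last claim follows.
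\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(1) Take any $(f^\circ,b^\circ)$. The vectors $e$ such that $P\big(e^T(f^\circ-\E f^\circ)\big)=0$ form a subspace of codimension at most $p$. After a rotation we can therefore write $f^\circ=(f,h)$, where $f$ has at most $p$ coordinates and $\ip{h_j}{Ph_j}=(\E h_j)^2$ for all $j$. By \eqref{eq:cvx} and Lemma~\ref{lem:cov},
\[
\cL(f^\circ,b^\circ)-\cL(f,b_f)\ge\sum_j\big(\ip{h_j}{Q_fh_j}-(\E h_j)^2\big)\ge0 .
\]
This proves the first claim, and \eqref{eq:offset} gives the second.

(2) If $\sigma_d=0$, we saw that \eqref{eq:dom} holds with $v=0$, so $Q_f\succeq P$. Otherwise Theorem~\ref{thm:spec}(1) forces $d=p$, and the centered coordinates of $f$ span a space $\mathcal V$ of dimension $p$. By \eqref{eq:cov} and \eqref{eq:crit}, $\ip{g}{Pg}>0$ for all nonzero $g\in\mathcal V$. Since $\ker P$ has codimension $p$ among centered functions, every $u$ can be written $u=\E u+g+h$ with $g\in\mathcal V$ and $Ph=0$. The symmetric operator $Q_f-P$ vanishes on constants and on $\mathcal V$, so
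\[
\ip{u}{(Q_f-P)u}=\ip{h}{Q_fh}\ge0 .
\]
In both cases, \eqref{eq:cvx} and \eqref{eq:crit} give $\cL(f,b)=\cL^*$.

If $(f^\circ,b^\circ)$ is another minimizer, the gap in \eqref{eq:exp} vanishes, so the two scores differ by a function of $x$. Centering in both variables shows that $f-\E f$ and $f^\circ-\E f^\circ$ have the same Gram kernel. They therefore differ by an isometry.

(3) Let $u=\eta_c-\E[\eta_c\mid f]$. Since $q_f$ depends on $x'$ only through $f(x')$, we have $Q_fu=0$. Hence $\ip{u}{Pu}=0$, and \eqref{eq:P} gives $\ip uu=\ip{u}{\eta_c}=0$.

Conversely, at any critical point, \eqref{eq:crit} reads
\[
\nabla\varphi(f(x))=\sum_c\eta_c(x)\mu_c .
\]
Let $E$ be the smallest affine space that carries the law of $f$. The Hessian of $\varphi$ is the covariance of $f$ under a law equivalent to $\cD$. So $\varphi$ is strictly convex on $E$, and $\nabla\varphi$ is continuous and injective there. Thus $f(x)$ is a measurable function of $\sum_c\eta_c(x)\mu_c$.
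\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}]
Let $u:\cX\to\R^K$ satisfy $|u|\le1$. We first show that
\[
\Delta:=\sum_c\ip{u_c}{(P-Q_f)u_c}\le\gamma .
\]
At a stable point, this follows by summing \eqref{eq:dom}. In general, append the coordinates $\sqrt t\,u$ to $f$, with $t\ge0$. Hoeffding's bound on the gap in \eqref{eq:exp}, together with \eqref{eq:kl}, gives
\[
\cL^*\le\cL\big((f,\sqrt t\,u),b_f\big)\le\cL^*+\eps-t\Delta+t^2/2 .
\]
If $\Delta>0$, the choice $t=\Delta$ yields $\Delta\le\sqrt{2\eps}$. By Cauchy--Schwarz and \eqref{eq:P}, we deduce
\begin{equation}\label{eq:key}
\big(\E\,u^T\eta\big)^2\le\sum_c\frac{\ip{u_c}{\eta_c}^2}{\rho_c}\le\sum_c\ip{u_c}{Pu_c}\le\sum_c\ip{u_c}{Q_fu_c}+\gamma .
\end{equation}

(1) The last sum in \eqref{eq:key} equals $\|\E[u\otimes\Phi]\|_{\rm HS}^2$. The Hilbert--Schmidt unit ball is weakly compact, and $\E\,u^T(\eta-W\Phi)$ is affine and continuous in each of $u$ and $W$. The minimax theorem and \eqref{eq:key} give
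\[
\min_{\|W\|_{\rm HS}\le1}\E|\eta-W\Phi|=\sup_{|u|\le1}\Big(\E\,u^T\eta-\|\E[u\otimes\Phi]\|_{\rm HS}\Big)\le\sqrt\gamma .
\]
If $\hat c$ maximizes $(W\Phi)_c$, then $\max_c\eta_c-\eta_{\hat c}\le\sqrt2\,|\eta-W\Phi|$. Taking expectations bounds the excess risk.

(2) The accuracy of the rule is $\sum_c\ip{\eta_c}{Q_f\eta_c}$. By \eqref{eq:key} with $u=\eta$, it is at least
\[
(\E|\eta|^2)^2-\gamma\ge(1-R^*)^4-\gamma\ge1-4R^*-\gamma .
\]

(3) Let $H$ denote the entropy. Jensen's inequality gives $\E_{x'}e^{f(x)^Tf(x')}\ge\sum_c\rho_ce^{f(x)^T\mu_c}$, so
\[
L^\mu_{\rm sup}(f)\le\cL(f,0)+H(\rho)=\eps+\cL^*+H(\rho).
\]
Let $c^*(x)$ be the Bayes classifier and $\rho^*$ its law. Take for $f^\circ$ the one-hot encoding of $c^*$ multiplied by $\sqrt t$, and $b^\circ=-\log\rho^*_{c^*}$. A positive pair gets two different predictions with probability at most $2R^*$, hence
\[
\cL^*\le\cL(f^\circ,b^\circ)\le2R^*t+Ke^{-t}-H(\rho^*).
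\]
By Fano's inequality, $H(\rho)-H(\rho^*)\le H(c\mid c^*)\le R^*\log(eK/R^*)$. We conclude by taking $t=\log(K/R^*)$, or $t\to\infty$ if $R^*=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:gd}}

We use two known facts on wide ReLU networks. Let
\[
\kappa_0(t)=\frac12+\frac{\arcsin t}\pi,\qquad\kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}\pi,\qquad t_0=x^Tx',\qquad t_l=\kappa_1(t_{l-1}),
\]
and $\Theta(x,x')=\frac1L\sum_{l=1}^Lt_l\prod_{k=l}^L\kappa_0(t_k)$. Write $\chi_j(x)=\nabla_Uy_j(x;0)$. For fixed $x,x'$ and $R$, the following limits hold in probability as $m\to\infty$.
\begin{enumerate}
\item[(F1)] $\ip{\chi_i(x)}{\chi_j(x')}_{\rm F}\to\mathbf 1_{i=j}\,\Theta(x,x')$ \citep{jacot,arora,yang}.
\item[(F2)] Uniformly over $\|U\|_{\rm F}\le R$, both $\|\nabla_Uy_j(x;U)-\chi_j(x)\|_{\rm F}$ and $y_j(x;U)-\ip{\chi_j(x)}{U}_{\rm F}$ tend to $0$. This is Theorem~5 of \citet{allen}, with a radius of order $m^{-1/2}$.
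\end{enumerate}
The kernel $\Theta$ is continuous and $\Theta(x,x)=1$. So $\|u\|_\infty\le\|u\|_\cH$, and balls of $\cH$ are totally bounded in the uniform norm.

The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are non-negative, and those of $\kappa_1$ are positive in degree $1$ and in all even degrees. As a series in $t_0$, the kernel $\Theta$ dominates coefficientwise a positive multiple of $\kappa_1(t_0)^2$, all of whose coefficients are positive. Hence $\cH$ contains the polynomials. In particular, every bounded measurable function is the limit in $\cD$-measure of a uniformly bounded sequence in $\cH$, and $\cL$ is continuous along such sequences.

\begin{proof}[Proof of Proposition~\ref{prop:land}]
We prove the statement with $5\eps$ in place of $\eps$. Write $f=(y_1,\dots,y_{d-1})$, $b=\Gamma y_d$ and $\omega'=\omega/\Gamma^2$. By \eqref{eq:offset},
\[
J(f,b)=\widehat\cL_N(\tilde s_{f,b})+\Omega(f,b),\qquad \tilde s_{f,b}=s_{f,b}+\frac{bb'}{M^2},\qquad\Omega(f,b)=\omega\|f\|_\cH^2+\omega'\|b\|_\cH^2 .
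\]
Projecting onto $\cH_S$ preserves the values on $S$ and does not increase norms. So any lower bound on $J$ over $\cH_S^d$ also holds over $\cH^d$. Let $\widehat G$ be the derivative of the convex function $\widehat\cL_N$ at $\tilde s_{f,b}$. It is a linear form on scores, and $|\widehat G(\delta)|\le2\|\delta\|_\infty$.

\emph{Step 1: choice of the parameters.}
By Theorem~\ref{thm:exact}(1) and density, there is $(f^\circ,b^\circ)\in\cH^{d-1}\times\cH$ with $\cL(f^\circ,b^\circ)\le\cL^*+\eps$. Choose $\omega\le1$ such that $\omega(\|f^\circ\|_\cH^2+\|b^\circ\|_\cH^2)\le\eps$, and let $\zeta=\min(\omega/5,\eps)$.

The ball $\{\omega\|f\|_\cH^2\le1+\log K\}$ is totally bounded, and $\cL$ is $2$-Lipschitz in the score for the uniform norm. Hence there are finitely many $b_1,\dots,b_I\in\cH$ such that, for every $f$ in this ball,
\begin{equation}\label{eq:net}
\min_i\cL(f,b_i)\le\cL(f,b_f)+\zeta^2 .
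\end{equation}
Choose $\Gamma\ge1$ such that $\omega'\|b_i\|_\cH^2\le\zeta^2$ for all $i$, and let $\mathcal B=\{\Omega\le2+\log K\}$.

Uniformly over bounded sets of scores, $\cL_N$ and its derivative converge to $\cL$ and its derivative as $N\to\infty$. Indeed, given $x$, they are smooth functions of averages over the $N+1$ candidates, and these averages of bounded variables are within $O(N^{-1/2})$ of their limits in $L^2$. For fixed $N$, the law of large numbers holds uniformly on balls of $\cH^d$, by total boundedness. We can therefore choose $M\ge\sqrt{2/\omega'}$ and $N_0$ such that, for $N\ge N_0$ and with probability tending to $1$ as $n\to\infty$, all $(f,b)\in\mathcal B$ and $u\in\cH$ satisfy
\begin{equation}\label{eq:unif}
\begin{gathered}
|\widehat\cL_N(\tilde s_{f,b})-\cL(f,b)|\le\zeta^2,\qquad|\cL(\tilde s_{f,b})-\cL(f,b)|\le\eps,\\
\big|\widehat G(uu')-\E_{Q_{f,b}}[uu']+\ip{u}{Pu}\big|\le\zeta\|u\|_\cH^2 .
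\end{gathered}
\end{equation}
Every score satisfies $\cL_N\ge-I(x;x^+)\ge-\log K$, where $I(x;x^+)$ is the mutual information \citep{oord,poole}. So we may also require that $\widehat\cL_N(\tilde s_{f,b})\ge-1-\log K$ whenever $\Omega(f,b)\le\log(N+1)$. We work on this event.

\emph{Step 2: critical points.}
Let $(f,b)$ be critical for $J$, and define on $\cH_S$ the quadratic form
\[
\mathcal A(u)=\widehat G(uu')+\omega\|u\|_\cH^2 .
\]
Criticality in $f$ says that each $f_j$ lies in the kernel of the symmetric bilinear form of $\mathcal A$. Let $(h,b+\beta)\in\cH_S^d$ be a competitor. We bound $\widehat\cL_N$ below by its tangent at $\tilde s_{f,b}$. The terms linear in $\beta$ cancel by criticality in $b$, and $\mathcal A(f_j)=0$. This leaves
\begin{equation}\label{eq:cert}
J(h,b+\beta)-J(f,b)\ge\sum_j\mathcal A(h_j)+\frac{\widehat G(\beta\beta')}{M^2}+\omega'\|\beta\|_\cH^2\ge\sum_j\mathcal A(h_j).
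\end{equation}
Taking $h=0$ and $\beta=-b$ gives $J(f,b)\le0$. Since $\widehat\cL_N\ge-\log(N+1)$, we get first $\Omega(f,b)\le\log(N+1)$, and then $\Omega(f,b)\le1+\log K$.

Taking $h=f$ shows that $b$ minimizes $J(f,\cdot)$. All the pairs $(f,b_i)$ lie in $\mathcal B$, so \eqref{eq:net} and \eqref{eq:unif} give $\cL(f,b)\le\cL(f,b_f)+4\zeta^2$. By \eqref{eq:kl} and Pinsker's inequality, the densities of $Q_{f,b}$ and $Q_f$ are within $3\zeta$ in $L^1$. Therefore
\[
\mathcal A(u)\ge\ip{u}{(Q_f-P)u}+(\omega-4\zeta)\|u\|_\cH^2 .
\]
Let $\mathcal U\subset\cH_S$ be the subspace of functions whose $K$ class means are equal. It has codimension at most $K-1$, and $\ip{u}{Pu}=(\E u)^2$ on it. By Lemma~\ref{lem:cov}, $\mathcal A$ is positive definite on $\mathcal U$.

\emph{Step 3: the second-order condition.}
Assume in addition that the Hessian of $J$ is positive semidefinite. We claim that $\mathcal A\ge0$ on $\cH_S$.

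If $e^Tf=0$ in $\cH$ for some unit vector $e$, then $J(f+tue,b)=J(f,b)+t^2\mathcal A(u)+O(t^4)$, and the claim follows. Otherwise, the $f_j$ span a subspace of dimension $d-1\ge K-1$ of the kernel of $\mathcal A$. If $\mathcal A(u)<0$ for some $u$, then $u$ and the $f_j$ span a space of dimension at least $K$ on which $\mathcal A\le0$. This space contains a nonzero element of $\mathcal U$, which is a contradiction.

By \eqref{eq:cert}, $(f,b)$ is a global minimizer of $J$. Finally $(f^\circ,b^\circ)\in\mathcal B$, so \eqref{eq:unif} gives
\[
\cL(F,0)\le J(f,b)+2\eps\le J(f^\circ,b^\circ)+2\eps\le\cL(f^\circ,b^\circ)+4\eps\le\cL^*+5\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Apply Proposition~\ref{prop:land} with $\eps/3$, and take $n$ such that its conclusion holds with probability at least $1-\eps/3$.

\emph{The limit dynamics.}
Let $y^t$ be the iterates of gradient descent on $J$ in $\cH_S^d$, started at $y_j^0=\sum_{x\in S}\xi_{x,j}\Theta(x,\cdot)$. Given the sample, this point has a density in $\cH_S^d$, and $\|y_j^0\|_\cH\le1$. The function $J$ is real analytic and coercive, and its first two derivatives are bounded on balls, uniformly in the sample. For small $\nu$, the descent lemma thus shows that the iterates stay in a fixed ball, and that
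\[
J(y^{t+1})\le J(y^t)-\frac\nu2\|\nabla J(y^t)\|^2 .
\]
A bounded gradient sequence with this property converges to a single critical point when the function is analytic \citep{absil}. Moreover, for a $C^2$ function with $\Lambda$-Lipschitz gradient and $\nu<1/\Lambda$, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set \citep{lee}. This applies here after multiplying $J$ by a smooth cutoff equal to $1$ near the ball.

Almost surely, the limit of $y^t$ is therefore a point of the kind described in Proposition~\ref{prop:land}. For $T$ large, with probability at least $1-2\eps/3$, the encoder built from $y^T$ has loss at most $\cL^*+2\eps/3$ and is not affected by the truncation.

\emph{Finite width.}
Fix $T$, the sample and $\xi$. We have $y_j^t=\sum_{x\in S}\alpha^t_{x,j}\Theta(x,\cdot)$, where $\alpha^0=\xi$ and
\[
\alpha^{t+1}_{x,j}=(1-2\nu\omega)\,\alpha^t_{x,j}-\nu\,\frac{\partial\widehat\cL_N}{\partial y_j(x)}(y^t).
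\]
We claim that $U_t-\sum_{x,j}\alpha^t_{x,j}\chi_j(x)$ tends to $0$ in probability, in Frobenius norm, for each $t\le T$. This holds for $t=0$. If it holds at time $t$, then (F1) shows that $U_t$ is bounded in probability. By (F1) and (F2), $y(z;U_t)\to y^t(z)$ and $\nabla_Uy_j(z;U_t)-\chi_j(z)\to0$ for every fixed $z$. The chain rule then gives the claim at time $t+1$.

Thus $y(z;U_T)\to y^T(z)$ in probability for every $z$. By Fubini's theorem and bounded convergence, the truncated outputs converge in $L^1(\cD)$ in probability, and so their losses converge. This proves the first statement for $m$ large. The other two follow from Theorem~\ref{thm:down}.
\end{proof}

\section{Proofs for Section~\ref{sec:ex}}

Let $\mathbb T_n$ be the set of the $n\ge3$ multiples of $2\pi/n$ on the circle, and let $\cD$ be uniform on $\cX=\mathbb T_n\times\{\pm1\}$, with points $x=(\theta,y)$. For $0<\tau\le1/2$, three classes have probability $(1-\tau)/3$ and densities
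\[
1+\frac{\cos(\theta-2\pi c/3)}{\sqrt{2(1-\tau)}},\qquad c=1,2,3,
\]
with respect to $\cD$. The other two have probability $\tau/2$ and densities $1\pm y$, so their supports are disjoint. The positive pairs have the density $r_\tau\ge1/4$ of \eqref{eq:model}, and $p=3$. We call \emph{angular model} the model on $\mathbb T_n$ alone whose pairs have density $r(\theta-\theta')$, where $r(\theta)=1+\frac14\cos\theta$.

Up to a function of $x$, a score has a unique form $s=k+b'$, where $k$ is centered in both variables and $b$ is centered. The two terms are orthogonal in $L^2(\cD\otimes\cD)$, whose norm we denote $\|\cdot\|$. Let $\mathcal K$ be the cone of positive semidefinite such $k$ in setting (a), and the space of all such $k$ in setting (b). The scores available in dimension $d$ are those with $k\in\mathcal K$ of rank at most $d$, and they form a closed set.

On these centered scores, $\cL_N$ is smooth. Its Hessian is an average of softmax variances, and is positive definite. It is also coercive, uniformly in $\tau\in[0,1/2]$. For $N<\infty$, this is because
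\begin{equation}\label{eq:coer}
\cL_N(s)+\log(N+1)\ge\E\big(s(x,x_1)-s(x,x_0)\big)_+\ge\tfrac18\,\E_{\cD\otimes\cD}|s| .
\end{equation}
For $N=\infty$, it is because $\cL(s)=-\E_{\cD\otimes\cD}[r_\tau\log q]$, where the model density $q$ is at most $2n$. In particular minimizers exist. The same facts hold in the angular model.

\begin{lemma}\label{lem:rank}
In both settings and for every $d$, there is $n$ such that the minimizer of $\cL_N$ in the angular model, over all $k\in\mathcal K$ and all $b$, has $\operatorname{rank}k\ge d$.
\end{lemma}

\begin{proof}
The minimizer is unique, so it is invariant under the rotations and reflections of $\mathbb T_n$. Hence $b=0$ and the score is $k_n(\theta-\theta')$ for an even function $k_n$. Let $\ell_n(k)$ be the loss of the score $k(\theta-\theta')$. For $N<\infty$, exchangeability of the candidates shows that its derivative in a direction $\delta$ is the average of $G_n\delta$ over $\mathbb T_n$, where
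\begin{equation}\label{eq:G}
G_n(\theta)=\E\Big[\frac{Y\,e^{k(\theta)}-Z\,r(\theta)}{e^{k(\theta)}+Z}\Big],\qquad Y=\sum_{j=1}^Nr(\theta_j),\qquad Z=\sum_{j=1}^Ne^{k(\theta_j)},
\end{equation}
and the $\theta_j$ are independent and uniform on $\mathbb T_n$. For $N=\infty$, we have $G_n=e^k/\E e^k-r$.

\emph{Setting (b).}
The derivative vanishes at $\log r$, so $k_n=\log r$ up to a constant. For some $z\in(0,1)$,
\[
\log r(\theta)=\mathrm{const}+\log|1+ze^{i\theta}|^2=\mathrm{const}-2\sum_{j\ge1}\frac{(-z)^j}j\cos j\theta .
\]
None of these Fourier coefficients is zero, and the discrete Fourier coefficients converge to them. So the rank of $k_n$ tends to infinity. Their alternating signs also show that the ideal score is indefinite for large $n$.

\emph{Setting (a).}
Suppose that the rank is less than $d$ for all $n$. Then $k_n=\sum_{1\le j\le n/2}c_{j,n}\cos j\theta$, with $c_{j,n}\ge0$ and fewer than $d$ nonzero terms. The coefficients are uniformly bounded, by \eqref{eq:coer} and $\ell_n(k_n)\le\ell_n(0)=0$. Along a subsequence, $c_{j,n}\to c_j$ for every $j$, and $k=\sum_jc_j\cos j\theta$ is a trigonometric polynomial.

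Let $G_n$ be given by \eqref{eq:G} for this $k$, and let $\ell$ and $G$ be the analogues of $\ell_n$ and $G_n$ on the whole circle. Then $G_n\to G$ uniformly. For every finite cosine sum $k^\circ$ with non-negative coefficients, optimality and convexity give
\[
\ell_n(k^\circ)\ge\ell_n(k_n)\ge\ell_n(k)+\frac1n\sum_{\theta\in\mathbb T_n}G_n(\theta)\big(k_n(\theta)-k(\theta)\big).
\]
The functions $k_n-k$ are uniformly bounded, and each of their discrete Fourier coefficients of fixed order tends to $0$. Approximating $G$ uniformly by trigonometric polynomials, we see that the last term tends to $0$. Thus $\ell(k^\circ)\ge\ell(k)$. Taking $k^\circ=k+t\cos j\theta$ with $t\downarrow0$, and recalling that constants do not affect $\ell$, we obtain
\[
G(\theta)=\sum_{j\ge1}\gamma_j\cos j\theta\qquad\text{with all }\gamma_j\ge0 .
\]
If $k=0$, then $G=-\frac{N}{4(N+1)}\cos\theta$, which is excluded. So $k\ne0$.

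On the real and imaginary axes $e^{k(\theta)}$ is positive, and $Z$ stays in a compact subset of $(0,\infty)$. So \eqref{eq:G} extends $G$ holomorphically to a neighborhood of both axes. The series $\Lambda(z)=\sum_j\gamma_jz^j$ thus has radius of convergence larger than $1$, and the identity
\[
\Lambda(z)=2G(i\log z)-\Lambda(1/z)
\]
continues it analytically along $[1,\infty)$. By Pringsheim's theorem, a power series with non-negative coefficients and finite radius $R$ is singular at $z=R$. Hence $\Lambda$ is entire, and $G(it)=\sum_j\gamma_j\cosh jt$ for all real $t$. This function is either zero or unbounded.

However, as $t\to\infty$, $e^{k(it)}$ grows doubly exponentially while $r(it)=1+\frac14\cosh t$. So \eqref{eq:G} gives $G(it)\to\E Y=N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take $n$ from Lemma~\ref{lem:rank}, and let $s=k+b'$ be a minimizer in dimension $d$ for the parameter $\tau$. All such minimizers lie in a compact set that does not depend on $\tau$. Write
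\[
k=k^{00}+y\,k^{10}+y'k^{01}+yy'k^{11},
\]
where the blocks are functions of $(\theta,\theta')$. Let $\bar s$ be the average of $s$ over both signs, and $\Delta=s-\bar s$. The score $\bar s$ is also available in dimension $d$, because $k^{00}$ is a compression of $k$. The other three blocks have norm at most $\|\Delta\|$.

For $N<\infty$, the derivative of $\cL_N$ at $\bar s$ in the direction $\Delta$ is
\[
\E\Big[r_\tau(x,x_0)\Big(\sum_{j=0}^N\pi_j\,\Delta(x,x_j)-\Delta(x,x_0)\Big)\Big],
\]
where all the points are independent with law $\cD$, and the softmax weights $\pi_j$ do not depend on the signs. Averaging over the signs leaves $\tau\,\E[(\pi_0-1)k^{11}(\theta,\theta_0)]$. For $N=\infty$, the same formula holds with $\pi_0=0$. By strong convexity on compact sets, there is $c>0$, independent of $\tau$, such that
\begin{equation}\label{eq:sc}
0\ge\cL_N(s)-\cL_N(\bar s)\ge c\|\Delta\|^2-\tau\|k^{11}\| .
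\end{equation}
In particular $\|\Delta\|\le\tau/c$.

We claim that the $d$-th singular value of $k^{00}$ is bounded away from $0$, uniformly over minimizers, for small $\tau$. Otherwise a sequence of minimizers with $\tau\to0$ converges to a score that does not depend on the signs, whose matrix $k$ has rank less than $d$, and which minimizes the loss of the angular model in dimension $d$. There, the derivative vanishes in the direction $k$ and in all bias directions. It is non-negative on the rank-one elements of $\mathcal K$, and hence on $\mathcal K$. By convexity, this score is optimal over all of $\mathcal K$, which contradicts Lemma~\ref{lem:rank}.

For small $\tau$, the block matrix $(k^{ij})$ therefore has the same rank $d$ as its block $k^{00}$. Its Schur complement vanishes: as matrices, $k^{11}=k^{10}(k^{00})^\dagger k^{01}$, where $\dagger$ denotes the pseudo-inverse. So $\|k^{11}\|\le c'\|\Delta\|^2$, with $c'$ independent of $\tau$. If also $\tau<c/c'$, then \eqref{eq:sc} forces $\Delta=0$.

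Thus $k$ does not depend on the signs and has rank $d$. The values of each centered encoder then span $\R^d$, so the encoders do not depend on $y$ either. The angle is uniform under both classes $1\pm y$, which proves the first statement. For the second, Theorem~\ref{thm:exact} with $p=3$ shows that $f(x)$ determines the posteriors $\frac\tau2(1\pm y)$, and hence $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
After an isometry, all the $F_k$ take values in $\R^{|\cX|}$. If a subsequence is bounded, it has a limit point $F$ with $\cL(F,0)=\cL^*$. Then $(F,0)$ is stable. By Theorems~\ref{thm:spec} and~\ref{thm:exact}, $F$ lies almost surely on a line $E$ and takes at least three values there. By Lemma~\ref{lem:sink} with $b_F=0$, $\varphi(F)$ is constant. But $\varphi$ is strictly convex on $E$, so it takes each value at most twice on $E$.
\end{proof}

\end{document}
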